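# A Short Proof of Convergence for Internal Approximations of Optimal Control Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferretti proved that the value functions of semi-discretized linear control problems in Hilbert spaces converge, provided the trajectories converge uniformly with respect to the control. We give a simpler proof, made of one two-sided inequality and dominated convergence. For the discounted problem we assume a bounded control set, strongly convergent projections preserving it, and a bounded, uniformly continuous cost. Consistency, stability and the Lax equivalence theorem are not used. We also recover the error estimates, under the original hypotheses on the optimal controls, and the results on minimizing sequences. On a finite horizon, unbounded Lipschitz costs require a bound on the trajectory errors, and an example shows that it cannot be omitted.

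**Key words:** optimal control, distributed parameter systems, semi-discretization, value function

**AMS Subject Classifications:** 49M25, 49L20, 65J10

## 1 Introduction

To control a linear system

$$y'(t)=Ay(t)+Bu(t),\qquad y(0)=x \tag{1.1}$$

in a Hilbert space $H$, one usually replaces it by ordinary differential equations

$$y_n'(t)=A_ny_n(t)+B_nu(t),\qquad y_n(0)=P_nx, \tag{$1.1_n$}$$

whose states and controls lie in finite-dimensional subspaces. One then asks whether the optimal cost $v_n$ of the approximate problem tends to the optimal cost $v$ of the exact one.

For bounded Lipschitz costs with discount, Ferretti [7, Theorem 3.2] showed that it does, provided the trajectories converge uniformly with respect to the control. His proof takes an $\varepsilon$-optimal control for each problem, transfers it to the other problem, and bounds $|v_n-v|$ by an integral containing three error terms. One of them compares (1.1) driven by a control $u$ with $(1.1_n)$ driven by its projection $\Pi_nu$. That this term vanishes is the classical convergence of the scheme, which [7] relates to consistency and stability through the Lax equivalence theorem.

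Chekroun, Kröner and Liu [4] extended the finite horizon result to Galerkin approximations of semilinear equations. They rely on convergence of trajectories that is uniform in both time and control, which they establish by Trotter–Kato methods. Transferring controls in both directions is an older technique: see Budak, Berkovich and Solov'eva [1], [2], and, for a recent use in dynamic programming, de Frutos and Novo [6].

Our aim is a simpler proof of Ferretti's theorem. Let $J$ and $J_n$ be the exact and approximate costs, and let $\delta_n$ be the supremum of $|J_n-J|$ over the discrete controls. The proof rests on the inequality

$$v-\delta_n\;\le\; v_n\;\le\; J(\Pi_nu)+\delta_n\qquad\text{for every admissible } u .$$

In $\delta_n$ the two systems receive the same control, which is the situation covered by the uniformity hypothesis. The term $J(\Pi_nu)$ involves the exact system alone. We therefore never have to change the system and the control together. The $\varepsilon$-optimal controls, the combined integral estimate and the convergence theory of the scheme all drop out, and the hypotheses of consistency and Lipschitz continuity are no longer needed.

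The argument of [7] is itself elementary, and the gain lies in removing these ingredients. The tools we keep are classical. Separating a consistency error from an approximation error is the idea of Strang's first lemma [9], and $\Pi_nu$ is a recovery sequence in the sense of $\Gamma$-convergence [5].

Section 2 lists the assumptions. Section 3 proves the main theorem and the rates of [7, Theorem 3.4]. Section 4 treats the finite horizon, where for unbounded costs we need a bound that is not stated in [7, Theorem 4.2]. Section 5 deals with approximate optimal controls, and section 6 gives two examples on the role of the hypotheses. No result of [7] is used in the proofs.

## 2 The Evolution Equation and Its Approximation

Let $H$, $V$ be separable real Hilbert spaces, and fix the initial state $x\in H$. We assume:

**(a1)** $A$ generates a strongly continuous semigroup $e^{At}$ on $H$, $B:V\to H$ is linear and bounded, and $U\subset V$ is nonempty and bounded.

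Let $\mathcal U$ be the set of measurable functions $u:[0,\infty)\to U$. Nothing below changes if controls must also be integrable on $[0,\infty)$, provided such controls exist. The mild solution of (1.1) is

$$y(t,u)=e^{At}x+\int_0^te^{A(t-s)}Bu(s)\,ds. \tag{2.1}$$

We recall that $\|e^{At}\|$ is bounded on bounded intervals [8, Chapter 1, Theorem 2.2].

Let $P_n:H\to H_n$ and $\Pi_n:V\to V_n$ be projections onto finite-dimensional subspaces, and let $A_n:H_n\to H_n$ and $B_n:V_n\to H_n$ be linear. The discrete controls form the set

$$\mathcal U_n=\{u\in\mathcal U:\ u \text{ takes values in } V_n\}\subset\mathcal U .$$

For $u\in\mathcal U_n$ we write $y_n(t,u)$ for the solution of $(1.1_n)$. We assume:

**(a2)** $\Pi_nu\in\mathcal U_n$ for every $u\in\mathcal U$, and $\Pi_nw\to w$ for every $w\in U$.

**(a3)** For each $t\ge0$,
$$\eta_n(t):=\sup_{u\in\mathcal U_n}\|y_n(t,u)-y(t,u)\|\longrightarrow0 .$$

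**Remark** These assumptions are among those of [7]. There, (a1) is part of $(h1)$ and the standing setting, and (a2) comes from $(h2)$, which requires $\Pi_nU\subset U$. Assumption (a3) is condition (2.3) of [7] when $t>0$, and it reduces to $P_nx\to x$ when $t=0$. The consistency assumption $(h3)$ of [7] is not needed.

## 3 The Infinite Horizon Problem

The exact and approximate costs are

$$J(u)=\int_0^\infty e^{-\lambda t}g(y(t,u),u(t))\,dt,\qquad J_n(u)=\int_0^\infty e^{-\lambda t}g(y_n(t,u),u(t))\,dt .$$

The corresponding values are $v=\inf_{\mathcal U}J$ and $v_n=\inf_{\mathcal U_n}J_n$, written $v(x)$ and $v_n(P_nx)$ in [7]. We assume:

**(a4)** $\lambda>0$, and $g:H\times U\to\mathbb R$ is uniformly continuous with $|g|\le M$.

Lipschitz functions are uniformly continuous, so the following statement contains [7, Theorem 3.2].

**Theorem 3.1** *Assume* (a1)–(a4). *Then $v_n\to v$.*

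**Proof:** Put $\delta_n=\sup_{\mathcal U_n}|J_n-J|\le 2M/\lambda$. Since $\mathcal U_n\subset\mathcal U$ and $\Pi_nu\in\mathcal U_n$, we have

$$v-\delta_n\;\le\;v_n\;\le\;J(\Pi_nu)+\delta_n\qquad\text{for every }u\in\mathcal U. \tag{3.1}$$

First, $\delta_n\to0$. Indeed, take $u_n\in\mathcal U_n$ with $|J_n(u_n)-J(u_n)|\ge\delta_n/2$. By (a3) and uniform continuity,

$$g(y_n(t,u_n),u_n(t))-g(y(t,u_n),u_n(t))\to0\qquad\text{for each }t .$$

As $g$ is bounded, dominated convergence gives $J_n(u_n)-J(u_n)\to0$.

Second, $J(\Pi_nu)\to J(u)$. Indeed, $\Pi_nu\to u$ pointwise, with values in the bounded set $U$. Dominated convergence in (2.1) gives $y(t,\Pi_nu)\to y(t,u)$ for each $t$, and dominated convergence in the integral defining $J$ gives the claim.

Hence (3.1) yields $v\le\liminf v_n\le\limsup v_n\le J(u)$. Take the infimum over $u$. ∎

For the error estimates we use the hypotheses of [7, Theorem 3.4]. The function $g$ is Lipschitz:

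$$|g(y,w)-g(y',w')|\le L\,(\|y-y'\|+\|w-w'\|_V). \tag{3.2}$$

Moreover, there are optimal controls $u^*\in\mathcal U$ and $u_n^*\in\mathcal U_n$, and numbers $\mu\in\mathbb R$ and $\xi_n>0$, such that for all $t\ge 0$

$$\begin{aligned}
\|y(t,u^*)-y_n(t,\Pi_nu^*)\|+\|u^*(t)-\Pi_nu^*(t)\|_V&\le\xi_ne^{\mu t},\\
\|y(t,u_n^*)-y_n(t,u_n^*)\|&\le\xi_ne^{\mu t}.
\end{aligned} \tag{3.3}$$

The argument for the rates is essentially that of [7], with a change of variable in place of its Lemma 3.3. The three regimes are familiar for discounted problems; compare [3].

**Theorem 3.2** *Assume* (a1), (a2), (a4), (3.2) *and* (3.3). *Then*

$$|v_n-v|\le\omega(\xi_n),\qquad\text{where}\quad\omega(\xi):=\int_0^\infty e^{-\lambda t}\min(L\xi e^{\mu t},2M)\,dt .$$

*With a constant $C$ depending only on $\lambda,\mu,L,M$,*

$$\omega(\xi)\le\begin{cases}C\xi&\text{if }\mu<\lambda,\\ C\xi\ln(1/\xi)&\text{if }\mu=\lambda\text{ and }\xi\le1/2,\\ C\xi^{\lambda/\mu}&\text{if }\mu>\lambda.\end{cases}$$

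**Proof:** Write $\omega_n=\omega(\xi_n)$. By (3.2), (3.3) and $|g|\le M$, both $|J(u_n^*)-J_n(u_n^*)|$ and $|J(u^*)-J_n(\Pi_nu^*)|$ are at most $\omega_n$. Therefore

$$v\;\le\;J(u_n^*)\;\le\;v_n+\omega_n\;\le\;J_n(\Pi_nu^*)+\omega_n\;\le\;v+2\omega_n, \tag{3.4}$$

which gives $|v_n-v|\le\omega_n$.

If $\mu<\lambda$, then $\omega(\xi)\le L\xi/(\lambda-\mu)$. Otherwise put $p=\lambda/\mu\in(0,1]$ and substitute $r=\xi e^{\mu t}$:

$$\omega(\xi)=\frac{\xi^p}{\mu}\int_\xi^\infty\frac{\min(Lr,2M)}{r^{1+p}}\,dr .$$

For $p<1$ the integrand is integrable over all of $(0,\infty)$. For $p=1$ and $\xi\le1/2$ the integral is at most $L\ln(1/\xi)+2M\le(L+2M/\ln2)\ln(1/\xi)$. ∎

**Remark** Since $C$ does not depend on $x$, the estimate is uniform on any set of initial states for which (3.3) holds with the same $\xi_n$ and $\mu$. When $\xi_n\to0$, the restriction $\xi_n\le1/2$ excludes only finitely many $n$. Some such restriction is implicit in [7], because $\xi\ln(1/\xi)\le0$ for $\xi\ge1$.

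## 4 The Finite Horizon Problem

Let $0\le\tau\le T$. The systems are autonomous, so the problem on $[\tau,T]$ can be translated to $[0,S]$, where $S=T-\tau$. In this section

$$J(u)=\int_0^Sg(y(t,u),u(t))\,dt+\Phi(y(S,u)),$$

and $J_n$ is defined in the same way with $y_n$ in place of $y$. Again $v=\inf_{\mathcal U}J$ and $v_n=\inf_{\mathcal U_n}J_n$. We replace (a4) by:

**(a5)** $g$ satisfies (3.2), and $\Phi:H\to\mathbb R$ is Lipschitz with constant $L_\Phi$.

**(a6)** Either $g$ is bounded, or $\sup_n\sup_{0\le t\le T}\eta_n(t)<\infty$.

**Theorem 4.1** *Assume* (a1), (a2) *and* (a5).

*i) If* (a3) *and* (a6) *hold, then $v_n\to v$.*

*ii) If there are optimal controls satisfying* (3.3) *on $[0,S]$, then $|v_n-v|\le C'\xi_n$, where $C'=(LT+L_\Phi)\max(1,e^{\mu T})$.*

**Proof:** By (2.1), the exact trajectories are bounded on $[0,T]$, uniformly in $u$. For each fixed $n$, so are the discrete ones. Thus $v$, $v_n$ and $\delta_n=\sup_{\mathcal U_n}|J_n-J|$ are finite, and (3.1) holds.

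For i), we check the two limits in the proof of Theorem 3.1. In the first, the difference of the running costs tends to zero pointwise and is uniformly bounded by (a6) and (3.2). The terminal costs differ by at most $L_\Phi\eta_n(S)$, which tends to zero. In the second, the running costs converge pointwise and are uniformly bounded, because $g$ is bounded on bounded sets. The terminal costs converge because $y(S,\Pi_nu)\to y(S,u)$.

For ii), (a5) and (3.3) show that $|J(u_n^*)-J_n(u_n^*)|$ and $|J(u^*)-J_n(\Pi_nu^*)|$ are at most $C'\xi_n$. Hence (3.4) holds with $\omega_n=C'\xi_n$. ∎

**Remark** Assumption (a6) does not appear in [7, Theorem 4.2]. It is automatic if the convergence in (a3) is uniform on $[0,T]$, which is how that theorem is read in [4]. By variation of constants, it is also automatic if $B_n=P_nB$ and the scheme is stable, meaning that $\|e^{A_nt}P_n\|$ is bounded uniformly in $n$ and $t\in[0,T]$. Example 2 shows that it cannot simply be dropped.

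## 5 The Approximate Optimal Control

We now apply the discrete controls to the exact system. The following statement corresponds to [7, Theorems 5.1 and 5.2]. Its first part does not require optimal controls to exist.

**Theorem 5.1** *Under the assumptions of Theorem 3.1, or of Theorem 4.1 i), every sequence $u_n\in\mathcal U_n$ with $J_n(u_n)-v_n\to0$ satisfies $J(u_n)\to v$.*

*Under the assumptions of Theorem 3.2 we have $0\le J(u_n^*)-v\le2\omega(\xi_n)$. Under those of Theorem 4.1 ii) we have $0\le J(u_n^*)-v\le2C'\xi_n$.*

**Proof:** We have $v\le J(u_n)\le J_n(u_n)+\delta_n$, and the right-hand side tends to $v$. The two estimates are contained in (3.4). ∎

## 6 General Remarks and Examples

The proof of Theorem 3.1 never uses equation $(1.1_n)$. It applies to any rule that assigns a measurable trajectory $y_n(\cdot,u)$ to each $u\in\mathcal U_n$ and satisfies (a3), including time-stepping schemes and nonlinear reduced models. As in [7], condition (a3) is a hypothesis of the theorem. Sufficient conditions for it can be found in [7, Proposition 2.1] and [4].

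In both examples $H=\ell^2$, with orthonormal basis $(e_j)$ and coordinates $z^j$. The projections are orthogonal, and $A=0$.

**Example 1** *Consistency and stability cannot replace* (a3)

Let $V=H$, $B=I$ and $U=\{w:\|w\|\le1,\ w^1=0\}$. For $n\ge2$ take

$$H_n=V_n=\operatorname{span}(e_1,\dots,e_n),\qquad B_n=I,\qquad A_nz=z^ne_1 .$$

Then (a1) and (a2) hold. The scheme is consistent, since $A_nP_nz\to0=Az$ for every $z$. It is stable, since $\|e^{A_nt}P_n\|\le e^t$.

Take $x=0$ and $g(y,w)=-\min(|y^1|,1)$. Every exact trajectory has $y^1\equiv0$, so $v=0$. On the other hand, the discrete control equal to $e_n$ on $[0,1]$ and to $0$ afterwards gives $y_n^1(t)\ge1/2$ for $t\ge1$. Hence $v_n\le-e^{-\lambda}/(2\lambda)$ for every $n\ge 2$.

**Example 2** *Assumption* (a6) *cannot be omitted*

Let $V=\mathbb R$, $U=\{0\}$, $B=0$, $B_n=0$ and $H_n=\operatorname{span}(e_1,\dots,e_{n+1})$. Define

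$$A_ne_j=0\ \ (j<n),\qquad A_ne_n=-ne_n+n^4e_{n+1},\qquad A_ne_{n+1}=-ne_{n+1}.$$

The scheme is consistent on the dense set of finitely supported vectors. The operator $e^{A_nt}$ fixes $e_1,\dots,e_{n-1}$. On $\operatorname{span}(e_n,e_{n+1})$ its norm is at most $e^{-nt}(1+n^4t)$, which is bounded in $n$ for each fixed $t\ge0$. Hence $e^{A_nt}P_nx\to x$ for every $x$ and every $t$, and (a1)–(a3) hold.

Now take $x^j=1/j$, $g(y,w)=\|y\|$, $\Phi=0$ and $S=1$, so that (a5) holds and $v=\|x\|$. The coordinate of index $n+1$ of $y_n(t)$ is at least $n^3te^{-nt}$. Therefore

$$v_n\ge\int_0^1n^3te^{-nt}\,dt=n\int_0^nse^{-s}\,ds\longrightarrow\infty .$$

Thus the convergence statement of [7, Theorem 4.2] needs an additional bound if its hypothesis (2.3) is read pointwise in time and stability is not assumed. The infinite horizon theorem is unaffected, because its cost is bounded.

## References

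[1] B.M. Budak and E.M. Berkovich. On the approximation of extremal problems. I, *USSR Comput. Math. Math. Phys.*, **11** (1971), no. 3, 45–66.

[2] B.M. Budak, E.M. Berkovich and E.N. Solov'eva. The convergence of difference approximations for optimal control problems, *USSR Comput. Math. Math. Phys.*, **9** (1969), no. 3, 30–65.

[3] I. Capuzzo Dolcetta and H. Ishii. Approximate solutions of the Bellman equation of deterministic control theory, *Appl. Math. Optim.*, **11** (1984), 161–181.

[4] M.D. Chekroun, A. Kröner and H. Liu. Galerkin approximations of nonlinear optimal control problems in Hilbert spaces, *Electron. J. Differential Equations*, **2017** (2017), no. 189, 1–40.

[5] G. Dal Maso. An Introduction to Γ-Convergence. Boston: Birkhäuser, 1993.

[6] J. de Frutos and J. Novo. Optimal bounds for numerical approximations of infinite horizon problems based on dynamic programming approach, arXiv:2111.07371.

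[7] R. Ferretti. Internal approximation schemes for optimal control problems in Hilbert spaces, *J. Math. Systems Estim. Control*, **7** (1997), no. 1, 1–25.

[8] A. Pazy. Semigroups of Linear Operators and Applications to Partial Differential Equations. New York: Springer-Verlag, 1983.

[9] G. Strang. Variational crimes in the finite element method, in *The Mathematical Foundations of the Finite Element Method with Applications to Partial Differential Equations* (A.K. Aziz, ed.). New York: Academic Press, 1972, 689–710.
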